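# A Redundancy–Communication Trade-Off for Fault-Tolerant Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ processors that maximize a linear function over the intersection of privately known convex sets in the unit ball of $\mathbb R^d$. Up to $f$ processors are Byzantine, and the problem is $r$-redundant: deleting any $r$ constraints does not change its solution. Redundancy $r\ge 2f$ is known to be necessary and sufficient for solvability. We ask how much communication a solution takes, and show that it is governed by
$$\Phi=\binom{\min\{n,\,d+r\}}{f}\Big/\binom rf .$$
On synchronous, static, $(2f+1)$-connected networks, a randomized cutting-plane algorithm exchanges $\Phi$ times a polynomial number of bits. The polynomial depends on $n$, $d$ and the number of digits of precision. If $d\ge n$, or if $n\ge14(d+r)\ln n$, every protocol needs $\Phi/\mathrm{poly}(n)$ bits, whatever its messages contain. For all other parameters it needs $\Phi^{(1-r/n)/32}/\mathrm{poly}(n)$ bits. These lower bounds hold even when the faulty processors follow the protocol and merely hold a wrong set. In particular, for $d\le n$, $r\le n/2$ and $f\ge\log n$, polynomial communication is possible if and only if $r=\Omega(fd/\log n)$.

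## I. Introduction

A convex constraint set generally has no short description, so a processor cannot simply send it to its neighbors. The cutting-plane consensus algorithm of Bürger, Notarstefano and Allgöwer [1], which builds on constraints consensus [2], avoids this difficulty by exchanging a few half-spaces at a time. The same work proposes redundancy as a design principle for fault tolerance: if no single set is needed to define the feasible region, then any one processor may stop.

A failed processor need not stop, however. A miscalibrated sensor keeps producing cuts, and one wrong cut can remove the solution. For such faults the required redundancy is understood: $f$ Byzantine processors can be tolerated exactly when any $2f$ processors can be spared [3]–[5]. The algorithms that attain this bound for general convex data transmit entire sets or cost functions. This leaves the question of whether the short messages of [1] can be kept when processors report wrong data, and how much redundancy is then needed.

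**Contributions.** We answer this question for arbitrary protocols in synchronous static networks. Throughout, $2f\le r<n$, and $\Phi$ is the ratio defined in the abstract.

We first give a cutting-plane algorithm whose communication is $\Phi$ times a polynomial (Theorem IV.2). It runs the ellipsoid method on random samples of the processors and submits each result to a vote.

Our main result (Theorem V.1) is that this algorithm is optimal up to polynomial factors both in high dimension, $d\ge n$, and in large networks, $n\ge14(d+r)\ln n$. Between these ranges it is optimal up to polynomial factors and a constant power, provided that $r/n$ stays away from one. Up to factors polynomial in $n$, $d$ and the number of digits of precision, we obtain the following costs.

| Regime | Optimal communication |
|---|---|
| $d\ge n$ | $\binom nf/\binom rf$ |
| $d\ge n$, $\ r=2f$, $\ f=\alpha n$ | $2^{(H_2(\alpha)-2\alpha)n}$ |
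| $n\ge14(d+r)\ln n$ | $\binom{d+r}{f}/\binom rf$ |
| $n\ge14(d+r)\ln n$, $\ f\ge d^2$ | $\big(r/(r-f)\big)^d$, which is $2^d$ for $r=2f$ |

Here $H_2$ is the binary entropy. In the last line, one additional variable doubles the cost at minimal redundancy. In the first line, convexity gives no advantage over guessing $r$ processors that include all the faulty ones.

**Relation to other work:** Gupta and Vaidya [3] identified $2f$-redundancy as the condition for exact fault tolerance. Liu and Vaidya [5] studied its set-intersection form and showed that $(2f+1)$-connectivity is necessary. Gradient filters [4], [6] use short messages, but their guarantees need smoothness, strong convexity, and a fraction of faults that is small in terms of the condition number. Reconstructing a state from corrupted linear measurements is computationally hard [7]. Our bounds are unconditional and allow unlimited computation.

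Without faults, polynomially many bits suffice for convex programming [8]. Set disjointness has been used to prove polynomial lower bounds for convex sets [9], [10] and exponential ones for nonconvex functions [11]. Our reduction uses its multiparty version [12], [13].

Sampling followed by a vote is the idea of RANSAC [14]. Proposition III.2 is a variant of known bounds on the number of violated constraints [15], [16], and we prove it in the form needed here. The splitting of a geometric law in Lemma V.6 is the discrete analogue of one used for timing channels [17]. The main new ingredient is the family of convex instances in Section V, on which the sampling bound is attained.

**Organization.** Section II fixes the problem and the network model. Section III treats sampled programs, and Section IV presents the algorithm. Section V contains the lower bound, and Section VI its consequences. Section VII discusses what remains open. The technical proofs are in the Appendix.

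## II. Problem Formulation and Network Model

Each processor $i\in V=\{1,\dots,n\}$ knows a convex $1$-Lipschitz function $g_i:\mathbb R^d\to\mathbb R$, which defines the set $\mathcal Z_i=\{z:g_i(z)\le0\}$. Every nonempty closed convex set arises in this way from its distance function. All processors know a vector $c$ with $\|c\|\le1$. With $\mathbb B$ the Euclidean unit ball, the problem is
$$\text{maximize } c^Tz\quad\text{subject to } z\in\mathbb B\cap\bigcap_{i\in V}\mathcal Z_i. \tag{1}$$
We assume that (1) is feasible, and write $\gamma^*$ for its value and $\mathcal Z^*$ for its solution set. The $g_i$ are the *true* constraints, including those of the processors that fail.

**Assumption II.1 (Redundancy).** The integers $f\ge1$ and $r$ satisfy $2f\le r<n$. Deleting any $r$ of the sets $\mathcal Z_i$ from (1) leaves $\mathcal Z^*$ unchanged.

The condition $r\ge2f$ cannot be relaxed. Suppose that $f$ processors report the set $\{0\}$, another $f$ report $\{1\}$, and the others report no constraint. Either group could then be the faulty one in a $(2f-1)$-redundant problem.

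A protocol that stops after a fixed number of bits needs a quantitative form of the assumption. Define
$$\omega(t)=\sup\big\{\operatorname{dist}(z,\mathcal Z^*):\ z\in\mathbb B,\ c^Tz\ge\gamma^*-t,\ g_i(z)\le t\text{ for at least }n-r\text{ indices }i\big\}.$$
Redundancy means that $\omega(0)=0$, and compactness then gives $\omega(t)\to0$ as $t\to0$. A *precision triple* consists of numbers $0<\tau\le\sigma\le\varepsilon\le1$ with
$$\omega(\tau)\le\sigma,\qquad\omega(\sigma)\le\varepsilon .$$
Every redundant problem has such a triple for every $\varepsilon\in(0,1]$. If $\omega(t)\le Kt$ with $K\ge1$, one can take $(\varepsilon/K^2,\varepsilon/K,\varepsilon)$. The processors know $n,d,f,r$ and a precision triple.

Communication takes place in synchronous rounds on a fixed digraph that is known to all. A receiver knows on which link a message arrives.

**Assumption II.2 (Connectivity).** For each ordered pair of processors there is either a direct link or a family of $2f+1$ internally disjoint directed paths.

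Up to $f$ processors are *faulty*. They may collude, observe all data and send anything, and they may be selected during the execution. The others are *correct*.

A protocol runs for $T\ge1$ rounds and sends $b\ge1$ bits per link and round, with $b$ and $T$ fixed in advance. Its *cost* is $bT$, which is within a factor $n^2$ of the total number of bits. Local computation and private random bits are free. The protocol must guarantee, for every problem with the given parameters and every behavior of the faulty processors, that with probability at least $2/3$ all correct processors output points within distance $\varepsilon$ of $\mathcal Z^*$.

We write $k=r-f$. If $n\ge d+r$, then
$$\Phi=\frac{\binom{d+r}{d}}{\binom{d+k}{d}}=\prod_{i=0}^{f-1}\Big(1+\frac d{r-i}\Big)=\prod_{j=1}^d\frac{r+j}{k+j}. \tag{2}$$
For smaller $n$, these expressions are upper bounds on $\Phi$.

## III. Cutting Planes and Sampled Programs

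Put $\theta=\tau/2$. As in [1], we perturb the objective to $J(z)=c^Tz-\frac\theta2\|z\|^2$. For $S\subseteq V$ let
$$x_S=\arg\max\{J(z):z\in\mathbb B,\ g_i(z)\le\theta\text{ for all }i\in S\}.$$
The following primitive suffices to approximate this point.

> **Cutting-Plane Oracle.** Queried at $y$, processor $i$ confirms that $g_i(y)\le\theta$, or else returns a rounded subgradient of $g_i$ at $y$.

**Lemma III.1.** There is a procedure that queries the members of $S$ in parallel at $O(d^2\log(1/\theta))$ successive points, with messages of $O(d\log(d/\theta))$ bits. If all members answer correctly, it returns a query point $z\in\mathbb B$ with
$$\|z-x_S\|\le\theta,\qquad c^Tz\ge\gamma^*-\theta .$$
For arbitrary answers it obeys the same bounds on queries and messages, and returns a query point in $\mathbb B$ or nothing.

The next result bounds the number of constraints that $x_S$ violates.

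**Proposition III.2.** Let $H\subseteq V$ and $q\in(0,1)$. Let $S$ contain each element of $H$ independently with probability $1-q$, and put $U(S)=\{i\in H:g_i(x_S)>\theta\}$. Then
$$\Pr\big[\,|U(S)|\le k\,\big]\ \ge\ \binom{d+k}{d}(1-q)^dq^k .$$

Both results are proved in Appendix A. We also use that, for positive integers $s$ and $t$,
$$\frac1{s+t+1}\le\binom{s+t}{s}\Big(\frac s{s+t}\Big)^s\Big(\frac t{s+t}\Big)^t\le1. \tag{3}$$
This holds because the middle expression is the largest probability of a binomial law.

## IV. The Sampled Cutting-Plane Algorithm

### The Distributed Algorithm

Any two correct processors can communicate reliably. They use a direct link, or they send along $2f+1$ disjoint paths and take the majority [18]. Each processor can therefore run its own search.

> **Sampled Cutting Planes.** Fix $\delta\in(0,1/3]$. Each processor performs $M=\lceil n\Phi\ln(n^{f+1}/\delta)\rceil$ independent trials of the following form.
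>
> **(S1)** It draws a sample $S\subseteq V$. If $n\le d+r$, the sample is a uniformly random set of size $n-r$. Otherwise each processor is included independently with probability $d/(d+r)$.
>
> **(S2)** It runs the procedure of Lemma III.1 on $S$. If no point is returned, the trial ends.
>
> **(S3)** It sends the returned point $z$ to all processors. Processor $i$ objects if $g_i(z)>\sigma$.
>
> **(S4)** If there are at most $f$ objections, it accepts $z$.
>
> Its output is an accepted point with the largest value of $c^Tz$.

Two features are worth noting.

**Short messages:** Every message is a point, a cut or a vote. No set is ever transmitted.

**Small memory:** Apart from messages in transit and a counter, a processor stores one sample, one ellipsoid and its best points. The factor $\Phi$ appears only in the number of trials.

### Technical Analysis

Let $F\subseteq V$ with $|F|=f$. Call a sample $S$ *good for $F$* if $S\cap F=\emptyset$ and $g_i(x_S)\le\theta$ for at least $n-r$ indices $i$. This property depends only on $S$, $F$ and the true constraints.

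**Lemma IV.1 (Good samples).** For every $F$, the sample drawn in (S1) is good with probability at least $1/(n\Phi)$.

**Theorem IV.2 (Correctness and cost).** Let Assumptions II.1 and II.2 hold. With probability at least $1-\delta$, every correct processor outputs a point within distance $\varepsilon$ of $\mathcal Z^*$. The cost of the algorithm is
$$O\big(\Phi\cdot n^4d^3\log^2(2d/\tau)\,(f\log n+\log(1/\delta))\big).$$

The proofs are in Appendix B. If $n\le d+r$, a sample is good exactly when it avoids $F$. The samples can then be fixed in advance, and the algorithm becomes deterministic.

## V. A Lower Bound for Arbitrary Protocols

**Theorem V.1 (Lower bound).** There is an absolute constant $c_0>0$ with the following property. For all $n,d,f,r$ with $d,f\ge1$ and $2f\le r<n$, every protocol has cost at least

1. $c_0\,\Phi/n^5$, if $d\ge n$;
2. $c_0\,\Phi/n^{11}$, if $n\ge14(d+r)\ln n$;
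3. $c_0\,\Phi^{(1-r/n)/32}/n^5$, in all cases.

Parts 1 and 3 hold for the precision triple $\big(\frac1{9n^5},\frac1{3n^3},\frac1n\big)$. Part 2 holds for a triple with $\log(1/\tau)=O(n^2)$.

The bounds hold on the complete graph, even with an additional trusted server that has no constraint. They hold when $c=0$, the $\mathcal Z_i$ are polytopes, any $n-r$ of which meet in the same single point, and each faulty processor runs the protocol correctly on a wrong polytope.

The construction uses $N$ candidate solutions $x_1,\dots,x_N$. Candidate $a$ is contradicted by a set $F_a$ of at most $f$ processors, and these are the faulty ones if $x_a$ is the solution. Each processor holds the convex hull of a private selection of the candidates that it does not contradict.

Such hulls overlap in many mixtures of candidates, which is what normally makes convex problems easy. We place the candidates so that, in effect, a mixture is contradicted by every processor that contradicts one of its components. The redundancy then rules out all mixtures, and the processors are left with an unstructured search.

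### Reduction from Set Disjointness

We use the following theorem of Gronemeier [12] and Jayram [13]. Let $n$ players hold sets $A_1,\dots,A_n\subseteq\{1,\dots,N\}$. The sets are promised either to be pairwise disjoint, or to share one element and be pairwise disjoint otherwise. Then any randomized blackboard protocol that distinguishes the two cases with error at most $1/3$ writes $\Omega(N/n)$ bits.

A sequence $F_1,\dots,F_N$ of subsets of $V$, each of size at most $f$, has *short lists* if every $r$-element set $R\subseteq V$ contains $F_a$ for at most $n-r$ indices $a$. A random set $F\subseteq V$ of size at most $f$ is *$\pi$-spread* if $\Pr[F\subseteq R]\le\pi$ for every such $R$.

**Lemma V.2 (Short lists).** Let $F$ be $\pi$-spread with $\pi\le1/n$, and put $N=\lfloor1/(n\pi)\rfloor$. Then $N\le2^n$, and some sequence $F_1,\dots,F_N$ of possible values of $F$ has short lists.

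Given points $x_1,\dots,x_N\in\mathbb B$, let $\mathcal K_i=\operatorname{conv}\{x_a:i\notin F_a\}$. We call the points *$\Gamma$-isolating* if
$$\|u-x_{a^*}\|\le\Gamma\max_{i\in W}\operatorname{dist}(u,\mathcal K_i) \tag{4}$$
for every index $a^*$, every nonempty $W\subseteq V\setminus F_{a^*}$, and every convex combination $u$ of $x_{a^*}$ and of points $x_a$ with $F_a\cap W\ne\emptyset$.

**Lemma V.3 (Reduction).** Let $F_1,\dots,F_N$ have short lists, with $N\le2^n$, and let the points $x_a$ be $\Gamma$-isolating, with $\Gamma\ge1$. Suppose that every ball of radius $\varepsilon$ contains $x_a$ for at most $n$ indices $a$. Then every protocol for the triple $\big(\varepsilon/(3\Gamma)^2,\ \varepsilon/(3\Gamma),\ \varepsilon\big)$ has cost $\Omega(N/n^4)$.

### Two Isolating Constructions

The first construction assigns one coordinate to each block of processors. It gives parts 1 and 3 of the theorem.

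**Lemma V.4 (Blocks).** Fix $m\le d$ disjoint nonempty blocks in $V$. Suppose that each $F_a$ is a union of exactly $L\ge1$ blocks, and that the sequence has short lists. Then points as in Lemma V.3 exist with $\Gamma=n^2$ and $\varepsilon=1/n$.

To reach the exact value of $\Phi$ in large networks, one coordinate has to serve many processors individually. We arrange processors in chains and give each position in a chain its own scale. Let $m=d-2\ge1$ and $h=\lfloor n/m\rfloor$, with $d\le n$. Label $mh$ of the processors by pairs $(j,t)$, where $1\le j\le m$ and $1\le t\le h$. For $\ell\in\{0,\dots,h\}^m$ put
$$F(\ell)=\{(j,t):t\le\ell_j\}.$$

**Lemma V.5 (Chains).** Suppose that each $F_a$ has the form $F(\ell)$. Then points as in Lemma V.3 exist with $\Gamma=\sqrt d\,(4nN^2)^h$ and $\varepsilon=1/(3N\sqrt d)$.

**Lemma V.6 (A spread distribution on chains).** Let $d\ge3$ and $n\ge14(d+r)\ln n$. There is a random set of the form $F(\ell)$, of size exactly $f$, that is $(8n^6/\Phi)$-spread.

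These lemmas and Theorem V.1 are proved in Appendix C.

## VI. Consequences for Constrained and Robust Optimization

### The Cost of Minimal Redundancy

**Corollary VI.1.** Under Assumption II.2, and for the precision triples of Theorem V.1, the optimal cost is given by the table in Section I, up to factors polynomial in $n$ and $d$.

*Proof.* The first and third lines follow from Theorems IV.2 and V.1. The second follows from Stirling's formula. For the last line, (2) gives
$$\Phi=(r/k)^d\prod_{j=1}^d\frac{1+j/r}{1+j/k}.$$
The product lies between $e^{-1}$ and $1$, because $k\ge f\ge d^2$. ∎

For example, take $f=d^2$, $r=2f$ and $n=d^3$, with $d$ large. Only a fraction $1/d$ of the processors is faulty, yet the optimal cost is $2^d$ up to a polynomial in $d$.

### The Redundancy Needed for Polynomial Communication

**Corollary VI.2.** Consider a sequence of parameters with $r\le n/2$, $f\ge\log n$ and $d\le\mathrm{poly}(n)$, under Assumption II.2. Protocols of cost $\mathrm{poly}(n,\log(1/\tau))$ exist for all precision triples if and only if
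$$r=\Omega\big(f\min\{d,n\}/\log n\big).$$

*Proof.* By Theorem IV.2 and part 3 of Theorem V.1, such protocols exist exactly when $\log\Phi=O(\log n)$. Put $s=\min\{d,n-r\}$, which is within a factor two of $\min\{d,n\}$. Then
$$(1+s/r)^f\le\Phi\le(1+2s/r)^f.$$
Since $f\ge\log n$, the condition $\log\Phi=O(\log n)$ is equivalent to $fs/r=O(\log n)$. ∎

Thus two redundant constraints per fault make the solution identifiable, while on the order of $\min\{d,n\}/\log n$ per fault are needed to find it with polynomial communication.

### Uncertain Constraints and Sums of Costs

For a polytope $\mathcal P$,
$$\operatorname{dist}(z,\mathcal P)=\max_{\|y\|\le1}\Big(y^Tz-\max_{x\in\mathcal P}y^Tx\Big).$$
The expression in parentheses is affine in $z$ and concave in the parameter $y$. The hard instances therefore belong to the class of convex robust programs in [1, Section VI].

They also apply to the sum-of-costs model of [3]. Give processor $i$ the cost $\frac12\operatorname{dist}(z,\mathcal Z_i)^2$, which is convex and has a $1$-Lipschitz gradient. By (7) below, the sum of any $n-r$ true costs has the same unique minimizer $x^*$. In parts 1 and 3 of Theorem V.1, each such sum is at least $\|z-x^*\|^2/(18n^4)$. Those two bounds therefore hold for locating the minimizer of redundant smooth convex costs to accuracy $1/n$. This does not conflict with the results on gradient filters, which assume strong convexity.

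## VII. Discussion and Conclusions

We have determined, up to polynomial factors, the communication needed for fault-tolerant convex optimization when $d\ge n$ or $n\ge14(d+r)\ln n$. In both ranges no encoding of the constraint sets substantially improves on cutting planes applied to random samples. In the intermediate range our bounds differ by a power, and the exact value remains open.

The hard polytopes have very many vertices. Some such complexity is unavoidable, since sets with short descriptions can be broadcast.

The algorithm needs more from the network than [1] does: identifiers, synchronous rounds and a known static graph. The lower bound already holds in this favorable model. We do not know whether cost $\Phi$ times a polynomial can be attained deterministically when $n>d+r$.

## Appendix

### A. Proofs of Section III

**Proof of Lemma III.1.** Put $\zeta=\theta^3/8$ and $\xi=\zeta\theta/8$. Vectors in $\mathbb B$ are rounded coordinatewise toward zero on a grid of mesh $\xi/\sqrt d$. Rounded vectors stay in $\mathbb B$, have error at most $\xi$, and take $O(d\log(d/\theta))$ bits.

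Run the ellipsoid method, starting from $\mathbb B$. At the current center $y$ proceed as follows.

- If $y\notin\mathbb B$, keep the half-space $y^T(x-y)\le0$.
- Otherwise query $S$ at the rounded point $\hat y$. If some member returns a rounded subgradient $\hat a$, keep $\hat a^T(x-y)\le0$.
- If all members confirm, record $\hat y$ and keep $\nabla J(y)^T(x-y)\ge0$.

Stop if the normal of the cut is zero, or after $\lfloor2d(d+1)\ln(4/(\zeta\theta))\rfloor+1$ steps. Return the recorded point with the largest $J$, if there is one. Each step multiplies the volume by at most $e^{-1/(2d+2)}$ [19, Chapter 3]; for $d=1$ it is a bisection.

Assume that all answers are correct. Fix $z^*\in\mathcal Z^*$ and define
$$G=(1-\zeta)x_S+\zeta\big((1-\tfrac\theta4)z^*+\tfrac\theta4\mathbb B\big)\subseteq\mathbb B .$$
This is a ball of radius $\zeta\theta/4$. The set in the large parentheses lies within $\theta/2$ of $z^*$, so $g_i\le\theta-\zeta\theta/2$ on $G$ for all $i\in S$. The values of $J$ on $\mathbb B$ differ by at most $3$, so concavity gives $J\ge J(x_S)-3\zeta$ on $G$.

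If $g_i(\hat y)>\theta$ and $a\in\partial g_i(\hat y)$ is rounded to $\hat a$, then for $x\in G$,
$$\hat a^T(x-y)\le a^T(x-\hat y)+3\xi<-\zeta\theta/2+3\xi<0 .$$
Hence cuts of the first two kinds are nonzero and remove no point of $G$. After the full number of steps, the ellipsoid has smaller volume than $G$. So at some center $y$ with $\hat y$ recorded, either $\nabla J(y)=0$ or the cut removed a point of $G$. In both cases $J(y)\ge J(x_S)-3\zeta$.

Since $J$ is $2$-Lipschitz on $\mathbb B$, the returned point satisfies $J(z)\ge J(x_S)-4\zeta$. It is feasible for the program defining $x_S$. Strong concavity gives $\frac\theta2\|z-x_S\|^2\le4\zeta$, that is, $\|z-x_S\|\le\theta$. Finally,
$$c^Tz\ge J(z)\ge J(z^*)-4\zeta\ge\gamma^*-\theta .\qquad∎$$

**Proof of Proposition III.2.** We first remove degeneracy. For $w\in(0,\infty)^H$ and $S\subseteq H$, let $v_S(w)$ and $x_S(w)$ be the value and the maximizer of $J$ over $\{z\in\mathbb B:g_i(z)\le w_i,\ i\in S\}$.

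Any point of $\mathcal Z^*$ satisfies these inequalities strictly. Therefore Lagrange multipliers exist, and they are the supergradients at $w$ of the finite concave function $v_S$ [20, Sections 28–29]. This function is continuous and almost everywhere differentiable. By compactness and uniqueness of the maximizer, $x_S(w)$ is continuous in $w$.

We can thus choose $w$ close to $(\theta,\dots,\theta)$ such that, for every $S$, the multiplier $\lambda^S$ is unique and
$$U(S)\subseteq U'(S):=\{i\in H:g_i(x_S(w))>w_i\}.$$

Let $B(S)$ be the support of $\lambda^S$. Stationarity states that $\nabla J(x_S(w))-\sum_i\lambda^S_ia_i$ is normal to $\mathbb B$ at $x_S(w)$, for some subgradients $a_i$. By Carathéodory's theorem for cones, the sum can be rewritten with at most $d$ nonzero nonnegative coefficients, supported in $B(S)$. These coefficients again form a multiplier, so uniqueness gives $|B(S)|\le d$.

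If $B(S)\subseteq S'\subseteq H\setminus U'(S)$, then $x_S(w)$ and $\lambda^S$ satisfy the optimality conditions for $S'$. Hence $B(S')=B(S)$ and $U'(S')=U'(S)$. The intervals $[B(S),H\setminus U'(S)]$ therefore partition the subsets of $H$.

We now refine this partition. Append an infinite sequence of dummy indices, each sampled independently with probability $1-q$. Within an interval $[B,H\setminus U']$, inspect the indices of $H\setminus(B\cup U')$ in a fixed order, and then the dummies, until $d-|B|$ sampled indices have been seen.

Up to a null set, this splits the probability space into disjoint events. Each event prescribes that exactly $d$ indices are sampled and that some number $j\ge|U'|$ of indices are not. The number $e_j$ of events with a given $j$ is finite and does not depend on $q$. Since
$$\sum_je_j(1-q)^dq^j=1\qquad\text{for all }q\in(0,1),$$
we have $e_j=\binom{d+j-1}{j}$. Consequently,
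$$\Pr[|U(S)|\le k]\ge\sum_{j=0}^k\binom{d+j-1}{j}(1-q)^dq^j\ge\binom{d+k}{d}(1-q)^dq^k.\qquad∎$$

### B. Proofs of Section IV

**Proof of Lemma IV.1.** If $n\le d+r$, the sample avoids $F$ with probability $\binom rf/\binom nf=1/\Phi$. Its own $n-r$ constraints hold at $x_S$ with tolerance $\theta$, so it is then good.

Otherwise put $q=r/(d+r)$ and $H=V\setminus F$. The sample avoids $F$ with probability $q^f$, independently of $S\cap H$. If also $|U(S)|\le k$, then at most $f+k=r$ constraints exceed $\theta$ at $x_S$. By Proposition III.2, (3) and (2), the sample is good with probability at least
$$\binom{d+k}{d}(1-q)^dq^r\ge\frac{\binom{d+k}{d}}{(d+r+1)\binom{d+r}{d}}\ge\frac1{n\Phi}.\qquad∎$$

**Proof of Theorem IV.2.** Regard all samples as drawn in advance. By Lemma IV.1 and a union bound, with probability at least $1-n^{f+1}e^{-M/(n\Phi)}\ge1-\delta$, every processor has a good sample for every set $F$ of size $f$. Assume this event, and choose $F$ to contain all processors that ever become faulty.

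Consider a correct processor and a trial that is good for $F$. By Lemma III.1, the trial produces a point $z$ with $c^Tz\ge\gamma^*-\tau$ and with $g_i(z)\le2\theta=\tau$ for at least $n-r$ indices. Hence $\operatorname{dist}(z,\mathcal Z^*)\le\omega(\tau)\le\sigma$. All true constraints then satisfy $g_i(z)\le\sigma$, so only faulty processors object and $z$ is accepted.

The output $\hat z$ therefore satisfies $c^T\hat z\ge\gamma^*-\sigma$. At most $f$ processors objected to $\hat z$, and at most $f$ withheld an objection falsely. So $g_i(\hat z)\le\sigma$ for at least $n-2f\ge n-r$ indices, and $\operatorname{dist}(\hat z,\mathcal Z^*)\le\omega(\sigma)\le\varepsilon$.

An exchange between all ordered pairs takes $O(n)$ rounds, with $O(n^2)$ messages on each link. A message has $O(d\log(2d/\tau))$ bits, and a trial takes $O(d^2\log(2/\tau))$ exchanges. Multiplying by $M$ gives the cost. ∎

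### C. Proofs of Section V

**Proof of Lemma V.2.** Every value of $F$ lies in some $r$-element set. Hence $\pi\binom nr\ge1$, and $N\le2^n$.

Draw $N$ independent copies of $F$ and put $s=n-r$. A fixed $R$ contains more than $s$ of them with probability at most $(N\pi)^{s+1}\le n^{-s-1}$. There are $\binom ns\le n^s$ sets $R$, so the sequence has short lists with positive probability. ∎

**Proof of Lemma V.3.** Given an instance $A_1,\dots,A_n$ of set disjointness, player $i$ forms
$$\mathcal P_i=\operatorname{conv}\{x_a:a\in A_i,\ i\notin F_a\}, \tag{5}$$
and uses $\{0\}$ if this set is empty. The player then simulates processor $i$ with the constraint function $\operatorname{dist}(\cdot,\mathcal P_i)$ and with $c=0$. All messages are written on the blackboard. A trusted server, if present, is simulated by player 1. For a protocol of cost $C$ this takes at most $2n^2C$ bits.

Suppose that the sets share the element $a^*$, and write $x^*=x_{a^*}$. Define true constraints by
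$$g_i(z)=\begin{cases}\operatorname{dist}(z,\mathcal P_i),&i\notin F_{a^*},\\ \|z-x^*\|,&i\in F_{a^*}.\end{cases} \tag{6}$$
All of them vanish at $x^*$. The simulation is an execution for these constraints in which the processors of $F_{a^*}$ are faulty and use the wrong polytopes (5). We claim that for every $z\in\mathbb R^d$ and every $W\subseteq V$ with $|W|=n-r$,
$$\|z-x^*\|\le3\Gamma\max_{i\in W}g_i(z). \tag{7}$$

Let $t$ be the maximum on the right. If $W$ meets $F_{a^*}$, the claim is immediate. Otherwise $R=V\setminus W$ contains $F_{a^*}$. By the short-list property, at most $n-r-1$ other indices $a$ satisfy $F_a\subseteq R$. Each of these belongs to at most one set $A_i$. Since $|W|=n-r$, some $i_0\in W$ holds none of them.

Thus every $a\in A_{i_0}\setminus\{a^*\}$ satisfies $F_a\cap W\neq\emptyset$. Choose $u\in\mathcal P_{i_0}$ with $\|u-z\|\le t$. For $i\in W$ we have $\mathcal P_i\subseteq\mathcal K_i$, and so $\operatorname{dist}(u,\mathcal K_i)\le2t$. Now (4) gives $\|u-x^*\|\le2\Gamma t$, which proves (7).

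By (7), the problem (6) is $r$-redundant, with $\mathcal Z^*=\{x^*\}$ and $\omega(t)\le3\Gamma t$. The stated triple is therefore valid. With probability at least $2/3$, the outputs of the correct processors lie within $\varepsilon$ of $x^*$.

After the simulation, each player writes down the at most $n$ indices $a$ for which $x_a$ lies within $\varepsilon$ of its output. Players 1 and 2 report which of the written indices they hold. This takes $O(n^3)$ bits. The players declare an intersection if some index is held by both. They never err on disjoint sets, and they err with probability at most $1/3$ otherwise.

It follows that $2n^2C+O(n^3)=\Omega(N/n)$. Since $C\ge1$, this gives $C=\Omega(N/n^4)$. ∎

In the next two proofs we write the point in (4) as $u=\sum_a\alpha_ax_a$, and put
$$x^*=x_{a^*},\qquad\mu=1-\alpha_{a^*},\qquad\mu_i=\sum_{a:\,i\in F_a}\alpha_a,\qquad\Delta=\max_{i\in W}\operatorname{dist}(u,\mathcal K_i).$$
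Every index $a\ne a^*$ in the combination satisfies $F_a\cap W\ne\emptyset$. Hence
$$\mu\le\sum_{i\in W}\mu_i. \tag{8}$$

**Proof of Lemma V.4.** Let coordinate $j$ of $x_a$ equal $L^{-1/2}$ if block $j$ lies in $F_a$, and let all other coordinates be zero. If $i\in W$ lies in block $j$, then coordinate $j$ vanishes on $\mathcal K_i$. So $\mu_i=\sqrt L\,u_j\le\sqrt L\,\Delta$. If $i$ lies in no block, then $\mu_i=0$. By (8),
$$\|u-x^*\|\le\sqrt2\,\mu\le n\sqrt{2L}\,\Delta\le n^2\Delta .$$

Distinct points are at distance at least $\sqrt{2/L}>2/n$. Equal points have equal sets $F_a$, so by the short-list property at most $n-r$ indices share a point. ∎

**Proof of Lemma V.5.** Let $F_a=F(\ell(a))$ and $D=4nN^2$. Define
$$x_a=\big(D^{\ell_1(a)-h},\ \dots,\ D^{\ell_m(a)-h},\ a/N,\ a^2/N^2\big).$$
Inequality (4) is invariant under scaling, so we prove it for these points and then divide them by $\sqrt d$. The scaled points lie in $\mathbb B$ and are at mutual distance at least $1/(N\sqrt d)>2\varepsilon$.

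Consider the affine function
$$\varphi(z)=z_{m+2}-2(a^*/N)z_{m+1}+(a^*/N)^2 .$$
It is $3$-Lipschitz and satisfies $\varphi(x_a)=(a-a^*)^2/N^2$. In particular $\varphi(u)\le\mu$.

Let $i=(j,t)\in W$. Choose $v\in\mathcal K_i$ with $\|u-v\|\le\Delta$, and write $v$ as a convex combination of points $x_a$ with $i\notin F_a$. Let $\nu$ be the total weight of the indices other than $a^*$ in this combination. Then
$$\nu\le N^2\varphi(v)\le N^2(\mu+3\Delta).$$

Coordinate $j$ of $x_a$ is at least $D^{t-h}$ if $i\in F_a$. It lies in $[0,D^{t-1-h}]$ otherwise, and this includes $a=a^*$. Therefore
$$\mu_iD^{t-h}-\mu D^{t-1-h}\ \le\ u_j-x_j^*\ \le\ v_j-x^*_j+\Delta\ \le\ \nu D^{t-1-h}+\Delta .$$
It follows that
$$\mu_i\le\frac{\mu+\nu}{D}+D^{h-1}\Delta\le\frac{\mu}{2n}+\Big(\frac3{4n}+D^{h-1}\Big)\Delta .$$
Unlabeled processors have $\mu_i=0$. Summing over $W$ and using (8), we obtain
$$\mu\le\big(\tfrac32+2nD^{h-1}\big)\Delta\le D^h\Delta .$$
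Since $\|u-x^*\|\le\sqrt d\,\mu$, inequality (4) follows. ∎

**Proof of Lemma V.6.** Put
$$q=\frac r{m+r},\qquad p=\frac k{m+k},\qquad\beta=\frac{q-p}{1-p}.$$
Let $X_1,\dots,X_m$ be independent, with
$$\Pr[X_j=0]=1-\beta=\frac{1-q}{1-p},\qquad\Pr[X_j=x]=\beta(1-q)q^{x-1}\quad(x\ge1).$$
Then $\mathbb EX_j=\beta/(1-q)=f/m$. Summing a geometric series gives, for every integer $s\ge0$,
$$\sum_{x=0}^s\Pr[X_j=x]\,p^{-x}=\frac{1-q}{1-p}\Big(\frac qp\Big)^s. \tag{9}$$
Let $E$ be the event that $\sum_jX_j=f$ and $\max_jX_j\le h$. The required random set is $F(X)$ conditioned on $E$.

*Containment in a fixed set.* Let $|R|=r$, and let $s_j$ be the length of the longest initial segment of chain $j$ that lies in $R$. Then $\sum_js_j\le r$, and $F(X)\subseteq R$ requires $X_j\le s_j$ for all $j$. On $E$ we have $p^f\prod_jp^{-X_j}=1$. Hence (9) and (3) give
$$\Pr[E,\ F(X)\subseteq R]\le p^f\Big(\frac{1-q}{1-p}\Big)^m\Big(\frac qp\Big)^r=\frac{(1-q)^mq^r}{(1-p)^mp^k}\le n\,\frac{\binom{m+k}{m}}{\binom{m+r}{m}}\le\frac{4n}{\Phi}.$$
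The last step uses $m=d-2$ and the fact that each factor $(r+j)/(k+j)$ in (2) is at most $2$.

*Probability of $E$.* Let $K_0=m\beta=f(1-q)$ and $K=\lceil K_0\rceil$. Then $K_0\ge1/n$ and $1\le K\le\min\{m,f\}$. Keeping only the outcomes with exactly $K$ positive entries, we get
$$\Pr\Big[\sum_jX_j=f\Big]\ge\Pr[\mathrm{Bin}(m,\beta)=K]\cdot\frac Kf\,\Pr[\mathrm{Bin}(f,1-q)=K].$$
Both binomial laws have mean $K_0$ and fewer than $n$ trials. Each has a mode at $\lfloor K_0\rfloor$ or $K$, with probability at least $1/n$. For each, the ratio of the probabilities at $K$ and at $\lfloor K_0\rfloor$ is at least $K_0/K\ge1/n$. So each takes the value $K$ with probability at least $n^{-2}$, and the product above is at least $n^{-5}$.

Since $h\ge n/(2m)$ and $n\ge14(m+r)\ln n$,
$$\Pr[\max_jX_j>h]\le mq^h\le m\,e^{-n/(2(m+r))}\le n^{-6}.$$
Thus $\Pr[E]\ge n^{-5}/2$. Dividing the containment bound by $\Pr[E]$ proves the lemma. ∎

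**Proof of Theorem V.1.** Lemmas V.2–V.5 turn a $\pi$-spread set of block or chain form into the lower bound
$$C=\Omega\big(1/(n^5\pi)\big). \tag{10}$$
If $\pi>1/n$, this holds trivially because $C\ge1$. The form of the hard instances is given by (5)–(7). It remains to choose the random sets.

*Part 1.* Use $n$ blocks of size one and a uniformly random set of size $f$. Then $\pi=\binom rf/\binom nf=1/\Phi$.

*Part 2.* If $d\le2$, then $\Phi\le4$ and there is nothing to prove. Otherwise apply Lemma V.6. Since $h,d\le n$ and $N\le2^n$, the triple obtained from Lemmas V.3 and V.5 has $\log(1/\tau)=O(n^2)$.

*Part 3.* The case $d\ge n$ follows from part 1.

If $2r\le d<n$, use $d$ blocks of size one and choose $f$ of them uniformly. Then $1/\pi=\prod_{i<f}(d-i)/(r-i)$. For $i<f$ we have
$$\frac{d+r-i}{d-i}\le2\le\frac{d-i}{r-i},$$
so (2) gives $\Phi\le\pi^{-2}$.

In the remaining case, $d<n':=\min\{n,2r\}$. Define
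$$\eta=1-\frac r{n'},\qquad h=\Big\lceil\frac{n'}d\Big\rceil,\qquad m=\Big\lfloor\frac{n'}h\Big\rfloor,\qquad L=\Big\lfloor\frac fh\Big\rfloor .$$
Then $(1-r/n)/2\le\eta\le1/2$, $\ h\le2n'/d\le4r/d$ and $m\le d$. By (2), $\Phi\le e^{2df/r}$. If $\eta\le4/d$ or $L=0$, this gives $\Phi^{\eta/16}\le e^{1/4}$, and the claim is trivial.

Otherwise $h\le\eta n'/2$. Use $m$ blocks of size $h$ and choose $L$ of them uniformly. A set of size $r$ contains at most $r/h$ blocks, and $m\ge(n'-h)/h$. So the chosen set is $\pi$-spread with
$$\pi=\Big(\frac r{n'-h}\Big)^L\le\Big(\frac{1-\eta}{1-\eta/2}\Big)^L\le e^{-\eta L/2}.$$
Since $L\ge fd/(4r)-1$, we obtain $1/\pi\ge e^{-1/4}\Phi^{\eta/16}$. Together with (10), this proves part 3. ∎
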